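\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lin}[1]{\langle #1\rangle}

\title{The Memory Cost of Variance Reduction: Tight Bounds for One-Pass Nonconvex Optimization with $S$-Bit Perturbations}
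\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In-place SGD, MeZO and their hybrid Addax train a model while storing little besides its $d$ weights. For smooth per-sample losses with gradient variance $\sigma^2$, Addax is guaranteed to reach gradient norm $\eps$ after $\cO(\eps^{-4})$ samples. Variance reduction needs only $\cO(\eps^{-3})$ samples, but stores model-sized vectors. We prove that this memory is necessary in the standard one-pass model, where each sample is queried at a fixed number of simultaneously chosen points. Suppose the displacements between the gradient queries to one sample are specified by $S$ bits, with random seeds free of charge. For small $\eps$ and $d=\widetilde\Omega(\eps^{-2})$, the optimal nonconvex sample complexity with two or more gradient queries per sample is
\[
\Theta\Big(\frac{\Delta L\sigma}{\eps^3}\cdot\min\Big\{\frac{\sigma}{\eps},\sqrt{\frac dS}\Big\}\Big),\qquad 0\le S\le d,
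\]
where $L$ is the smoothness and $\Delta$ the initial gap. In this model, therefore, no in-place optimizer with at most $d\eps^2/\sigma^2$ bits of state beats SGD by more than a constant factor, however it mixes zeroth- and first-order information. The $\eps^{-3}$ rate requires $\Omega(d)$ bits of state, and $\widetilde\cO(d)$ bits suffice. If all per-sample Hessians are dominated by one matrix of effective rank $r$, then $\widetilde\cO(r\sigma^2/\eps^2)$ bits suffice, whatever the model size.
\end{abstract}

\section{Introduction}
When a language model barely fits on a device, every model-sized buffer of the optimizer is a serious expense. In-place SGD (IP-SGD) avoids such buffers by writing each gradient into the weights as it is produced~\cite{lv}. MeZO avoids them by perturbing the weights along a direction that it regenerates from a seed~\cite{mezo}. Addax, introduced by Li et al.~\cite{addax}, does both. Its authors ask whether an optimizer can give up most of the memory of Adam and still converge fast. Their nonconvex guarantee assumes smooth per-sample losses and bounded variance. For fixed batch sizes it amounts to $\cO(\eps^{-4})$ samples, the rate of SGD.

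Under these same assumptions the optimal rate is $\Theta(\eps^{-3})$~\cite{spider,arjevani}. Methods that attain it evaluate one sample at two nearby points, so that most of its noise cancels, and they store the vector between those points. But MeZO and Addax already evaluate one sample at two points, at the price of a seed. One could also ask for gradients at those points, or spend a little memory on a sparse, low-rank or sketched perturbation. This leads to the following question.

\begin{center}
\fbox{\parbox{0.85\linewidth}{\textbf{Question:} Can seeded or compressed perturbations of a single copy of the weights give a faster rate than SGD? How many bits does a given speedup cost?}}
\end{center}

We answer it for one-pass optimizers that query each sample at a fixed number of simultaneously chosen points. The accuracy $\eps$ is assumed small, and our lower bounds need $d=\widetilde\Omega(\eps^{-2})$. Table~\ref{tab:summary} summarizes the results.

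\begin{enumerate}[leftmargin=*]
\item {\bf Lower bound.} To use $B$ times fewer samples than SGD, for $B$ above a constant, an optimizer must spend $\Omega(B^2d\eps^2/\sigma^2)$ bits on describing its perturbations. This holds even with unlimited computation, unlimited other memory and exact function values. In particular, the SGD rate is optimal among in-place methods with small state.
\item {\bf Matching algorithm.} A variant of SPIDER~\cite{spider} that moves along signed sums of $S$ seeded directions attains the bound up to a constant. It also stores a gradient estimate. Thus the bound is tight for every $S$ when $S$ counts perturbation bits. When $S$ counts the entire optimizer state, it is tight at both ends of the range, up to a logarithmic factor in memory.
\item {\bf Effective rank.} When the per-sample Hessians share a bound of effective rank $r$, seeded directions give the $\eps^{-3}$ rate with an entire state whose size does not depend on $d$.
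\end{enumerate}
Appendix~\ref{app:related} discusses earlier work and the origins of the tools we use.

\begin{table}[t]
\centering
\caption{Samples needed by one-pass in-place optimizers (Definition~\ref{def:inplace}) with two gradient queries per sample, for small $\eps$ and large $d$. Only the last row assumes low effective rank.}
\label{tab:summary}
\begin{tabular}{ll}
\toprule
Optimizer state $S$ (bits) & Samples\\
\midrule
$S\le d\eps^2/\sigma^2$ & $\Theta(\Delta L\sigma^2\eps^{-4})$, attained by IP-SGD\\
$d\eps^2/\sigma^2\le S\le d$ & $\Omega(\Delta L\sigma\eps^{-3}\sqrt{d/S})$\\
$d$ times a logarithmic factor & $\Theta(\Delta L\sigma\eps^{-3})$\\
$r\sigma^2/\eps^2$ times a logarithmic factor & $\cO(\Delta L\sigma\eps^{-3})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Notations and Preliminaries}
\subsection{Notations}
The objective is $\cL(\bt)=\E_{\xi\sim\mathcal D}[\ell(\bt;\xi)]$ on $\R^d$. Each $\ell(\cdot;\xi)$ is $L$-smooth, the gradient variance is at most $\sigma^2$, and $\cL(\bt_0)-\inf\cL\le\Delta$ at the starting point $\bt_0=0$. An optimizer \emph{succeeds} if its output satisfies $\norm{\nabla\cL(\widehat\bt)}\le\eps$. Its sample complexity is the number of samples it needs in order to succeed with probability $3/4$ on every such problem. We write
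\begin{equation}\label{eq:notation}
A=\frac{\Delta L+\sigma^2}{\eps^2},\qquad
\delta=\min\Big\{1,\max\Big\{\frac Sd,\frac{\eps^2}{\sigma^2}\Big\}\Big\},\qquad
N^\star(S)=\frac{\Delta L\sigma}{\eps^3\sqrt\delta}.
\end{equation}

\subsection{In-Place Optimizers and $S$-Bit Perturbations}
We use the oracle model of Arjevani et al.~\cite{arjevani}, with per-sample function values. Fix $p\ge1$ and $q\ge0$. In each \emph{round}, the optimizer submits points $\bt^{(1)},\dots,\bt^{(p+q)}$ all at once, and a fresh sample $\xi$ is drawn. The optimizer receives the exact value of $\ell(\cdot;\xi)$ at every point and its exact gradient at the first $p$ points. The sample is then discarded. A minibatch is a sequence of rounds. The round number and an unlimited read-only random tape are free, so seeds cost nothing.

\begin{definition}[In-place optimizer]\label{def:inplace}
An in-place optimizer with $S$ bits of state keeps only the weights $\bt$ and an $S$-bit string between rounds. It submits points $\bt+w_j$, where the perturbations $w_j$ are functions of the string, the tape and the round number. After seeing the answers, it may update the weights and the string by any rule.
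\end{definition}

Our lower bound covers a larger class.

\begin{definition}[$S$-bit perturbations]\label{def:pert}
An optimizer has $S$-bit perturbations if, for each tape and round number, the tuple $(\bt^{(j)}-\bt^{(1)})_{j\le p}$ belongs to a list of at most $2^S$ tuples that does not depend on the loss. Nothing else is restricted.
\end{definition}

SGD, Adam, MeZO and Addax take at most one gradient per sample. When run on fresh samples, they satisfy Definition~\ref{def:pert} with $S=0$. So does any method that compares gradients across a perturbation generated from a seed alone.

\subsection{Major Observations}
\noindent\textbf{A perturbation with a short description is poorly aimed.}
Among $2^S$ fixed unit vectors, none is likely to have a component much larger than $\sqrt{(S+1)/d}$ along a random direction. This remains true after the optimizer has learned that direction. To separate two queries by a distance $u$ along it, the optimizer must separate them by about $u\sqrt{d/S}$ overall. Smooth noise can change at rate $L$ in every direction, so it no longer cancels once this distance reaches $\sigma/L$.

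\smallskip\noindent\textbf{Smooth noise leaks, so progress must require accuracy.}
The known $\eps^{-4}$ instance~\cite{arjevani} deletes the next useful direction from most samples, and its samples are not $L$-smooth. We can only bury that direction in noise. Each sample then gives a weakly correlated estimate, which a long step could turn into progress. We prevent this with \emph{gates}: the next direction appears only at points that are close, in Euclidean norm, to the right combination of the earlier ones.

\smallskip\noindent\textbf{A gate is visible to seeded perturbations.}
Any short random perturbation closes a gate, so a gradient difference reads off what lies behind it. Each stage of our instance therefore has two directions. The gate exposes the first, $a_k$, which we concede. The second, $b_k$, is needed to open the next gate. Until then its contribution to the gradient varies rapidly only along $a_k$ and $b_k$, where the perturbations cannot be aimed.

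\section{The Memory Cost of Variance Reduction}
\subsection{Algorithm Overview}
Algorithm~\ref{alg:main} maintains the recursive gradient estimate $v$ of SARAH and SPIDER~\cite{sarah,spider}. Its steps are built from seeded directions, as in MeZO. Given $m$ random orthonormal directions, it records the sign of $v$ along each and moves along their signed sum. The step is also the perturbation for the next gradient difference, and the $m$ signs describe it exactly.

\begin{algorithm}[t]
\caption{Variance reduction with $m$-bit perturbations}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} step length $h$, horizon $T$, period $T_0$, batch sizes $n_0,n_1$, number of bits $m$.
\STATE Draw $T'$ uniformly from $\{0,\dots,T-1\}$.
\FOR{$t=0,\dots,T'-1$}
\IF{$T_0$ divides $t$}
\STATE $v_t\gets$ average of $\nabla\ell(\bt_t;\xi)$ over $n_0$ fresh samples
\ELSE
\STATE $v_t\gets v_{t-1}+{}$average of $\nabla\ell(\bt_t;\xi)-\nabla\ell(\bt_t+hw_{t-1};\xi)$ over $n_1$ fresh samples
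\ENDIF
\STATE Read fresh, uniformly random orthonormal vectors $o_1,\dots,o_m$ from the tape.
\STATE $w_t\gets m^{-1/2}\sum_{i=1}^m\operatorname{sign}(\lin{v_t,o_i})\,o_i$ \hfill{\it \# $m$ bits; $\operatorname{sign}(0)=1$}
\STATE $\bt_{t+1}\gets\bt_t-hw_t$
\ENDFOR
\STATE {\bf Output:} $\bt_{T'}$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}
Formal statements and complete proofs are in Appendix~\ref{app:proof}.

\begin{theorem}[Informal]\label{thm:informal}
Consider one-pass optimization of smooth per-sample losses with bounded variance, with a fixed number $p\ge2$ of gradient queries and $q$ further value queries per sample. Let $\eps\lesssim\min\{\sigma,\Delta L/\sigma\}$ and $d\gtrsim(q+1)A\log A$. The optimal sample complexity with $S$-bit perturbations is $\Theta(N^\star(S))$. It is attained by SGD if $S\le d\eps^2/\sigma^2$, and by Algorithm~\ref{alg:main} otherwise.
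\end{theorem}

\begin{corollary}[Informal]
In the same setting, IP-SGD is optimal up to a constant among in-place optimizers with at most $d\eps^2/\sigma^2$ bits of state. Reaching $\cO(\Delta L\sigma\eps^{-3})$ samples requires $\Omega(d)$ bits of state, and $\cO(d\log A)$ bits suffice.
\end{corollary}

\begin{remark}
Addax keeps a seed and a few scalars. The corollary shows that its $\eps^{-4}$ rate cannot be improved at this memory cost in our model. Adaptive mixing weights, nonlinear updates and gradients at the perturbed points do not help. Neither do function values, even at order $d/(A\log A)$ points per sample.
\end{remark}

\begin{remark}
Constant-rank factors of a square weight matrix consist of $\cO(\sqrt d)$ numbers. More generally, any state of $d^{1-\Omega(1)}$ bits falls below the threshold $d\eps^2/\sigma^2$ as the model grows with the other parameters fixed.
\end{remark}

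\begin{remark}
In our hard instance, every sample is $L$-smooth and its gradient error is at most $\sigma$ everywhere. The lower bound does not rely on rare large gradients.
\end{remark}

\subsection{Further Discussions on Low Effective Rank}
The hard instance has curvature in all $d$ directions. The analyses of MeZO and Addax also consider objectives whose Hessian has low effective rank. If this holds for the individual samples, seeded directions can carry the gradient estimate as well as the steps.

\begin{theorem}[Informal]
Suppose also that $-\mH\preceq\nabla^2\ell\preceq\mH$ for one unknown matrix $\mH\preceq L\mathbf I$ with trace at most $Lr$. For $\eps\le\min\{\sigma,\Delta L/\sigma\}$, an in-place optimizer with $p=2$ and $\cO(r\sigma^2\eps^{-2}\log A)$ bits of state succeeds with $\cO(\Delta L\sigma\eps^{-3})$ samples. If $r\le d$ is large enough, the lower bound of Theorem~\ref{thm:informal} holds on this class with $r$ in place of $d$.
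\end{theorem}

\section{Conclusion, Broader Impact, and Limitations}
We determined the one-pass sample complexity of smooth nonconvex optimization, in high dimension, as a function of the bits that describe a perturbation. Seeds make random perturbations free, but variance reduction needs aimed ones. A guarantee that beats SGD with very small state must therefore use more structure, such as low effective rank, or a different kind of access to the data.

{\bf Limitation:} The bounds are worst-case, and we report no experiments. Their constants depend on $p$. They do not cover revisiting a sample in a later round. They also do not cover perturbations computed directly from the weights or from an earlier gradient of the same sample, as in sharpness-aware minimization. For an entire state of intermediate size we prove only the lower bound. One could formally match it by hiding $v$ in the low-order digits of real-valued weights, but that would save no actual memory.

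{\bf Future works:} The main open problems are the exact cost of the entire state in the intermediate range, and the corresponding bounds for multi-epoch training.

\begin{thebibliography}{99}\small
\bibitem{addax} Z.~Li, X.~Zhang, P.~Zhong, Y.~Deng, M.~Razaviyayn, V.~Mirrokni. Addax: Utilizing zeroth-order gradients to improve memory efficiency and performance of SGD for fine-tuning language models. arXiv:2410.06441, 2024.
\bibitem{lv} K.~Lv et al. Full parameter fine-tuning for large language models with limited resources. arXiv:2306.09782, 2023.
\bibitem{mezo} S.~Malladi et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.
\bibitem{spider} C.~Fang, C.~J.~Li, Z.~Lin, T.~Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math.\ Program.}\ 199, 2023.
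\bibitem{sarah} L.~Nguyen, J.~Liu, K.~Scheinberg, M.~Tak\'a\v c. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.
\bibitem{carmon} Y.~Carmon, J.~Duchi, O.~Hinder, A.~Sidford. Lower bounds for finding stationary points I. \emph{Math.\ Program.}\ 184, 2020.
\bibitem{drori} Y.~Drori, O.~Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.
\bibitem{marsden} A.~Marsden, V.~Sharan, A.~Sidford, G.~Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
\bibitem{menart} M.~Menart, A.~Nikolov, O.~Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.
\bibitem{kuruzov} I.~Kuruzov, I.~Dorofeev, A.~Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.
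\bibitem{gautam} T.~Gautam, Y.~Park, H.~Zhou, P.~Raman, W.~Ha. Variance-reduced zeroth-order methods for fine-tuning language models. ICML, 2024.
\bibitem{chayti} E.~M.~Chayti, A.~Mirrokni, M.~Jaggi. Partially informed stochastic optimization via zeroth-order residual tracking. arXiv:2610.13871, 2026.
\bibitem{intrinsic} C.~Li, H.~Farkhoor, R.~Liu, J.~Yosinski. Measuring the intrinsic dimension of objective landscapes. ICLR, 2018.
\bibitem{rahimi} A.~Rahimi, B.~Recht. Random features for large-scale kernel machines. NeurIPS, 2007.
\bibitem{km} V.~Koltchinskii, S.~Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{IMRN}, 2015.
\bibitem{nazarov} F.~Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. \emph{Algebra i Analiz} 5(4), 1993.
\bibitem{liaw} C.~Liaw, A.~Mehrabian, Y.~Plan, R.~Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. \emph{Geometric Aspects of Functional Analysis}, 2017.
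\bibitem{gl} S.~Ghadimi, G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J.\ Optim.}\ 23, 2013.
\end{thebibliography}

\appendix
\section{Discussion on related works}\label{app:related}
\textbf{Lower bounds for stationary points.} The closest work is that of Arjevani et al.~\cite{arjevani}. They prove $\Omega(\eps^{-4})$ without per-sample smoothness and $\Omega(\eps^{-3})$ under mean-squared smoothness, with no memory parameter. They ask what happens with one query per sample, and with almost surely smooth or bounded noise. The cases $(p,S)=(1,0)$ and $S\ge d$ of Theorem~\ref{thm:lower} address these questions. We claim no priority for those two special cases; our subject is the dependence on $S$ when several queries are allowed. Chains of randomly oriented directions come from this literature~\cite{carmon,arjevani}. Drori and Shamir~\cite{drori} prove $\Omega(\eps^{-4})$ for SGD-type iterations, whereas we allow any update rule.

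\textbf{Memory lower bounds.} Marsden et al.~\cite{marsden} and later work, including Menart et al.~\cite{menart}, show that optimal query complexity in nonsmooth convex optimization needs memory far above $d$. Kuruzov et al.~\cite{kuruzov} study when linear memories fixed in advance obstruct acceleration. We consider the range below $d$ bits, with the weights stored for free.

\textbf{Zeroth-order and hybrid methods.} Gautam et al.~\cite{gautam} add variance reduction to MeZO using model-sized buffers. Chayti et al.~\cite{chayti} track a missing gradient component by function values. Optimizing in a random subspace, as in Theorem~\ref{thm:rank}, is a known idea~\cite{intrinsic}, and the use of effective rank follows~\cite{mezo}. Our noise is a sum of random Fourier features~\cite{rahimi}, and Lemma~\ref{le:noise} uses the small-ball method~\cite{km}.

\section{Theoretical Results and Proofs}\label{app:proof}
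The letters $c,C$ denote positive constants that may change between occurrences. They depend at most on $p$ in Sections~\ref{sec:noise} and~\ref{sec:lower}, and are otherwise absolute unless we say so.

\subsection{List of Assumptions}
\begin{assumption}\label{as:smooth}
For every $\xi$, the map $\nabla\ell(\cdot;\xi)$ is $L$-Lipschitz. Also $\cL(0)-\inf\cL\le\Delta$.
\end{assumption}
\begin{assumption}\label{as:var}
For every $\bt$, we have $\E\nabla\ell(\bt;\xi)=\nabla\cL(\bt)$ and $\E\norm{\nabla\ell(\bt;\xi)-\nabla\cL(\bt)}^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[Used only in Theorem~\ref{thm:rank}]\label{as:rank}
The losses are $C^2$, and $-\mH\preceq\nabla^2\ell(\bt;\xi)\preceq\mH$ for all $\bt,\xi$. Here $0\preceq\mH\preceq L\mathbf I$ and $\operatorname{tr}\mH\le Lr$ for an integer $1\le r\le d$.
\end{assumption}

\subsection{Useful Lemmas}
\begin{lemma}[Tur\'an--Nazarov inequality~\cite{nazarov}]\label{le:turan}
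Let $\Phi(t)=\sum_{j=1}^p\lambda_je^{i\mu_jt}$ with $\lambda_j\in\mathbb C$ and $\mu_j\in\R$. If $E$ is a subset of positive measure of an interval $I$, then $\sup_I|\Phi|\le(C|I|/|E|)^{p-1}\sup_E|\Phi|$.
\end{lemma}

\begin{lemma}[Matrix deviation inequality~\cite{liaw}, moment form]\label{le:dev}
Let $Z\in\R^{d\times M}$ have independent $\cN(0,1/M)$ entries, let $\mathcal T\subset\R^d$ be bounded, and let $\omega\sim\cN(0,\mathbf I_d)$. Then
\[
\Big(\E\sup_{v\in\mathcal T}\big|\norm{Z^\top v}-\norm v\big|^4\Big)^{1/4}\le\frac{C}{\sqrt M}\,\E\sup_{v\in\mathcal T}|\lin{\omega,v}|.
\]
\end{lemma}

We also use three standard tail bounds. A coordinate of a uniform unit vector in $\R^m$ exceeds $t$ in absolute value with probability at most $2e^{-mt^2/2}$. A $d\times d$ standard Gaussian matrix has norm above $3\sqrt d$ with probability at most $e^{-d/2}$. A chi-squared variable with $m$ degrees of freedom is at most $m/4$ with probability at most $e^{-m/4}$.

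\subsection{The hard objective}
Let $\gamma\in(0,1/8)$ be a small absolute constant. Fix the following $C^\infty$ functions on $\R$, of which only $\psi$ depends on $\gamma$.
\begin{itemize}[leftmargin=*,nosep]
\item $\nu$ takes values in $[0,1]$, is supported in $[1/2,2]$, and equals $1$ on $[3/4,5/4]$.
\item $\varphi(z)=z$ on $[-2,2]$, $0\le\varphi'\le1$, and $\varphi'$ is supported in $[-3,3]$.
\item $\psi(0)=0$, $0\le\psi'\le1$, $\psi'$ is supported in $[\gamma,3]$ and equals $1$ on $[2\gamma,2]$, and $|\psi''|\le C/\gamma$.
\item $g$ takes values in $[0,1]$, equals $1$ on $(-\infty,1/100]$, and vanishes on $[1/25,\infty)$.
\item $\chi_0$ takes values in $[0,1]$, equals $1$ on $(-\infty,1]$, and vanishes on $[4,\infty)$.
\end{itemize}
A \emph{frame} consists of mutually orthogonal vectors $a_1,b_1,\dots,a_J,b_J$ with $\norm{a_k}=1$. It is \emph{valid} if $|\norm{b_k}^2-1|\le\gamma/\sqrt J$ for all $k$. For $x\in\R^d$, put $y_k=\lin{a_k,x}$, $z_k=\lin{b_k,x}$, and
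\[
U_k(x)=\psi(y_k)+\nu(y_k)\varphi(z_k)-\tfrac12\nu(y_k)^2,\qquad
e(x)=x-\sum_{k=1}^J\big(\psi'(y_k)a_k+\nu(y_k)b_k\big).
\]
Since $\lin{a_k,e(x)}=y_k-\psi'(y_k)$,
\begin{equation}\label{eq:dichotomy}
\norm{e(x)}<1/4\quad\Longrightarrow\quad\text{for each $k$, either }y_k\le2\gamma\text{ or }y_k\in(3/4,5/4).
\end{equation}
If $\norm{e(x)}<1/4$ and some $y_k\le2\gamma$, let $k(x)$ be the first such index and define the gate term
\[
\Gamma(x)=3\gamma^2\,g(\norm{e(x)}^2)\,\varphi(y_{k(x)}/\gamma).
\]
Set $\Gamma(x)=0$ otherwise. By~\eqref{eq:dichotomy}, the set of indices with $y_k\le2\gamma$ is locally constant on $\{\norm e<1/4\}$. Also $\Gamma=0$ on $\{\norm e>1/5\}$. Hence $\Gamma$ is $C^\infty$. With $\chi(x)=\chi_0(\norm x^2/R^2)$, define
\begin{equation}\label{eq:f}
f(x)=\tfrac12\norm x^2-\chi(x)\sum_{k=1}^JU_k(x)-\Gamma(x).
\end{equation}

\begin{lemma}\label{le:f}
There are absolute constants $\gamma$ and $C_0\ge1$ such that, for every valid frame and $R\ge C_0\sqrt J$:
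\begin{enumerate}[label=(\alph*),nosep]
\item $f$ is $C_0$-smooth and $f(0)-\inf f\le C_0J$;
\item if $\norm{\nabla f(x)}<\gamma$, then $\norm x<R$ and $y_k>3/4$ for all $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $U=\sum_kU_k$. Its summands act on orthogonal planes, so $|U|\le CJ$, $\norm{\nabla U}\le C\sqrt J$ and $\norm{\nabla^2U}\le C/\gamma$. Also $\norm{\nabla\chi}\le C/R$ and $\norm{\nabla^2\chi}\le C/R^2$. Thus $\norm{\nabla^2(\chi U)}\le C/\gamma$.

By the same orthogonality, $\norm{De}\le C/\gamma$, and the bilinear map $D^2e$ is bounded in terms of $\gamma$ alone. Since $\norm e\le1/5$ on the support of $\Gamma$, the Hessian of $\Gamma$ is bounded in terms of $\gamma$ alone, and
\begin{equation}\label{eq:gate}
\norm{\nabla\Gamma}\le C\gamma^2\norm{De}+3\gamma\le C\gamma,
\end{equation}
with $C$ independent of $\gamma$. Finally, $f(0)=0$ and $f\ge-CJ$.

(b) Let $C_0$ be large. If $\norm x\ge R$, then $\norm{e(x)}\ge R-3\sqrt J>1/5$, and so $\norm{\nabla f(x)}\ge R-C\sqrt J-CJ/R\ge1$. Hence $\norm x<R$. By~\eqref{eq:gate}, the vector
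\[
v=x-\nabla U(x)=e(x)+\sum_k\Big(\nu(y_k)\big(1-\varphi'(z_k)\big)b_k-\nu'(y_k)\big(\varphi(z_k)-\nu(y_k)\big)a_k\Big)
\]
has norm at most $C\gamma$. We have $\lin{b_k,v}=z_k-\nu(y_k)\varphi'(z_k)\norm{b_k}^2$. For small $\gamma$ this forces $|z_k|\le2$, so $\varphi(z_k)=z_k$ and $\varphi'(z_k)=1$. The same identity and validity then give
\[
\Big(\sum_k(z_k-\nu(y_k))^2\Big)^{1/2}\le2\norm v+\gamma .
\]
Therefore $\norm{e(x)}\le C\gamma$, with $C$ independent of $\gamma$. Fix $\gamma$ so that this is below $1/10$. Then $g(\norm e^2)=1$ near $x$.

Suppose some $y_k\le2\gamma$, and take $k=k(x)$. Then
\[
\lin{a_k,\nabla f(x)}=y_k-\psi'(y_k)-3\gamma\varphi'(y_k/\gamma).
\]
This is at most $-\gamma$ if $|y_k|\le2\gamma$, and at most $-2\gamma$ if $y_k<-2\gamma$. Both cases contradict the hypothesis. The claim follows from~\eqref{eq:dichotomy}.
\end{proof}

Let $\Pi_k$ be the projector onto the orthogonal complement of $a_1,\dots,a_k,b_1,\dots,b_{k-1}$. We say that $x$ \emph{hits} $b_k$ if $\norm{\Pi_kx-b_k}\le1/4$. We say that $x$ \emph{skips ahead of} $k$ if $\norm x\le2R$ and $y_j\ge\gamma$ for some $j>k$.

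\begin{lemma}\label{le:local}
There is a smooth function $\bar f_k$, determined by $a_1,\dots,a_k,b_1,\dots,b_{k-1}$, with the following property. If the frame is valid, $R\ge C_0\sqrt J$, and $x$ neither hits $b_k$ nor skips ahead of $k$, then in a neighborhood of $x$ the function $f$ equals
\[
f_k:=\bar f_k-\chi\,\nu(y_k)\,\varphi(z_k).
\]
\end{lemma}
\begin{proof}
Form the gate term of the frame consisting of the first $k$ pairs. Let $\Gamma_k$ equal this term on $\{y_k<1/2\}$ and zero elsewhere. It is smooth, because the term vanishes for $y_k\in[1/4,3/4]$. It does not involve $b_k$, because $\nu(y_k)=0$ for $y_k<1/2$. Put
\[
\bar f_k=\tfrac12\norm x^2-\chi\Big(\sum_{j<k}U_j+\psi(y_k)-\tfrac12\nu(y_k)^2\Big)-\Gamma_k .
\]
If $\norm x>2R$, both $f$ and $f_k$ equal $\frac12\norm x^2$ nearby. Otherwise $y_j<\gamma$ for all $j>k$, so these pairs contribute nothing to $\sum_jU_j$ or to $e$ near $x$. It remains to compare $\Gamma$ and $\Gamma_k$.

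If $\norm{e(x)}>1/5$, both vanish nearby. If $\norm{e(x)}\le1/5$, then $y_k\in(3/4,5/4)$ is impossible: it would give $\Pi_ke(x)=\Pi_kx-b_k$ and hence a hit. So $y_k\le2\gamma$ by~\eqref{eq:dichotomy}. Then $k(x)\le k$, and $\Gamma=\Gamma_k$ near $x$.
\end{proof}

\subsection{The noise}\label{sec:noise}
A sample $\xi$ consists of independent vectors $\omega_1,\dots,\omega_d\sim\cN(0,\mathbf I_d)$ and independent uniform phases $\alpha_1,\dots,\alpha_d\in[0,2\pi)$. Let $\Omega$ be the matrix with columns $\omega_l$. For an amplitude $s>0$ and a length $\tau\in[1,R]$, set
\[
\zeta_\xi(x)=\frac{s\tau}{3d}\sum_{l=1}^d\cos\vartheta_l(x),\qquad\vartheta_l(x)=\frac{\lin{\omega_l,x}}{\tau}+\alpha_l .
\]
Given $\Omega$, this function and its gradient have mean zero. If $\norm\Omega\le3\sqrt d$, then for all $x$,
\begin{equation}\label{eq:noisebounds}
\norm{\nabla\zeta_\xi(x)}\le\frac{s}{3d}\norm\Omega\sqrt d\le s,\qquad
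\norm{\nabla^2\zeta_\xi(x)}\le\frac{s}{3d\tau}\norm\Omega^2\le\frac{3s}\tau .
\end{equation}
The next lemma says that, for poorly aimed queries, no linear combination of the answers cancels this noise without also cancelling the coefficient of $b_k$. The queries may be arbitrarily close to one another.

\begin{lemma}\label{le:noise}
Fix points $x_1,\dots,x_p$ whose differences lie in a $p$-dimensional subspace $W$, with projector $\Pi_W$. Let
\[
\Sigma_{jj'}=\frac1d\sum_{l=1}^d\sin\vartheta_l(x_j)\sin\vartheta_l(x_{j'}).
\]
With probability at least $1-Ce^{-cd}$ over $\xi$, the following holds for all $a,b$ with $\norm{\Pi_Wa},\norm{\Pi_Wb}\le4\sqrt p/\tau$. The vector with entries $\kappa_j=\chi(x_j)\,\nu(\lin{a,x_j})\,\varphi'(\lin{b,x_j})$ satisfies
\[
\lin{\lambda,\kappa}^2\le C_1\,\lambda^\top\Sigma\lambda\qquad\text{for all }\lambda\in\R^p,
\]
where $C_1\ge1$ depends only on $p$.
\end{lemma}
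\begin{proof}
Put $w_j=(x_j-x_1)/\tau\in W$ and $\Phi_\lambda(v)=\sum_j\lambda_je^{i\lin{v,w_j}}$ for $v\in W$. Let $t_\lambda$ be a median of $|\Phi_\lambda|$ under the uniform distribution on the unit ball of $W$. We compare both sides with $t_\lambda^2$.

\emph{Step 1: growth of $\Phi_\lambda$.} The set $E$ of points in the unit ball with $|\Phi_\lambda|\le t_\lambda$ has at least half the volume of the ball. Fix $v\in W$. All of $E$ lies within distance $1+\norm v$ of $v$. By polar coordinates centered at $v$, some ray from $v$ meets $E$ in a set of length at least $c(1+\norm v)^{1-p}$. Lemma~\ref{le:turan} on that ray gives
\begin{equation}\label{eq:growth}
|\Phi_\lambda(v)|\le C(1+\norm v)^{p^2}t_\lambda .
\end{equation}

\emph{Step 2: the signal.} We have $\kappa_j=F(w_j)$, where for $w\in W$,
\[
F(w)=\chi(x_1+\tau w)\;\nu\big(\lin{a,x_1}+\lin{\tau\Pi_Wa,w}\big)\;\varphi'\big(\lin{b,x_1}+\lin{\tau\Pi_Wb,w}\big).
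\]
Each of the three factors has the form $\int_We^{i\lin{v,w}}\,d\mu(v)$ for a complex measure with $\int(1+\norm v)^{p^2}d|\mu|\le C$. For the last two, this follows from one-dimensional Fourier inversion, since $\nu,\varphi'\in C_c^\infty$ and $\norm{\tau\Pi_Wa},\norm{\tau\Pi_Wb}\le4\sqrt p$. The first factor equals $\chi_0(\beta+\norm{w_0+(\tau/R)w}^2)$ for some $\beta\ge0$ and $w_0\in W$. The functions $w\mapsto\chi_0(\beta+\norm w^2)$ are supported in the ball of radius $2$, and their derivatives of each order are bounded uniformly in $\beta$. Since $\tau/R\le1$, Fourier inversion on $W$ gives the claim for this factor too.

Convolving the three measures gives such a representation of $F$. By~\eqref{eq:growth},
\[
|\lin{\lambda,\kappa}|=\Big|\int\Phi_\lambda\,d\mu\Big|\le Ct_\lambda .
\]

\emph{Step 3: the noise.} The vectors $X_l=(\sin\vartheta_l(x_j))_{j\le p}$ are i.i.d., and
\[
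\lin{\lambda,X_l}=\operatorname{Im}\big(e^{i\vartheta_l(x_1)}\Phi_\lambda(\Pi_W\omega_l)\big).
\]
Modulo $2\pi$, the angle $\vartheta_l(x_1)$ is uniform and independent of $\omega_l$. The Gaussian density on $W$ is bounded below on the unit ball. Hence $\Pr(|\lin{\lambda,X_l}|\ge t_\lambda/2)\ge c$ for every $\lambda$.

The sets $\{X\in\R^p:|\lin{\lambda,X}|\ge t\}$, over all $\lambda$ and $t$, have VC dimension $\cO(p)$. By the Vapnik--Chervonenkis inequality, with probability $1-Ce^{-cd}$, for every $\lambda$ a constant fraction of the indices $l$ satisfy $|\lin{\lambda,X_l}|\ge t_\lambda/2$. On this event $\lambda^\top\Sigma\lambda\ge ct_\lambda^2$. Together with Step~2, this proves the lemma.
\end{proof}

\subsection{Lower bound for optimizers with $S$-bit perturbations}\label{sec:lower}
\begin{theorem}\label{thm:lower}
For every $p\ge1$ there are $c,C>0$ such that the following holds. Let $q,S\ge0$,
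\[
\eps\le c\min\{\sigma,\Delta L/\sigma\},\qquad d\ge C(q+1)A\log A .
\]
For every randomized optimizer with $S$-bit perturbations and at most $cN^\star(S)$ rounds, there is a problem satisfying Assumptions~\ref{as:smooth} and~\ref{as:var} on which it succeeds with probability at most $1/10$. This problem satisfies $\norm{\nabla\ell(\bt;\xi)-\nabla\cL(\bt)}\le\sigma$ for all $\bt,\xi$. If $S\ge d$, no restriction on the perturbations is needed.
\end{theorem}
\begin{proof}
\emph{Step 1: scaling.} Set
\[
G=\frac{2\eps}\gamma,\quad s=\frac\sigma G,\quad\tau=\frac1{\sqrt\delta},\quad
u=\Big(\frac{2C_0}\gamma+3\Big)\frac{\sigma\sqrt\delta}L,\quad
J=\Big\lfloor\frac\Delta{C_0Gu}\Big\rfloor,\quad n=\Big\lfloor\frac{s^2}{9C_1}\Big\rfloor,
\]
and $R=C_0\sqrt J+\tau$. The loss is
\[
\ell(\bt;\xi)=Gu\,\Big(f(\bt/u)+\mathbf 1\{\norm\Omega\le3\sqrt d\}\,\zeta_\xi(\bt/u)\Big),\qquad\text{so that}\quad\cL(\bt)=Gu\,f(\bt/u).
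\]
Consider a valid frame. By Lemma~\ref{le:f} and~\eqref{eq:noisebounds}, the gradient error is at most $Gs=\sigma$ and the initial gap is at most $C_0JGu\le\Delta$. The smoothness is at most $(G/u)(C_0+3s/\tau)$, which is at most $L$ because $\eps\le\sigma\sqrt\delta$. So both assumptions hold.

The condition on $\eps$ gives $J\ge2$ and $n\ge1$. Hence
\[
(J-1)n\ge c\,\frac{\Delta L}{\eps\sigma\sqrt\delta}\cdot\frac{\sigma^2}{\eps^2}=cN^\star(S).
\]
It suffices to treat optimizers with $N<(J-1)n$ rounds. Note that $J,n,R^2,1/\delta\le CA$ and $N\le CA^2$. From now on we work in the variable $x=\bt/u$. We regard the output as a point submitted in an unanswered round $N+1$.

Draw the frame in the order $a_1,b_1,a_2,\dots$. The vector $a_k$ is a uniform unit vector orthogonal to its predecessors. The vector $b_k$ has law $\cN(0,\Pi_k/d_k)$, where $d_k=d-2k+1$. We fix the tape, so that the optimizer is deterministic, and average over the tape at the end.

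\emph{Step 2: a surrogate game.} The game has a stage counter $k$, initially $1$. When the points of a round are submitted, we increase $k$ repeatedly for as long as one of them hits $b_k$. If $k$ reaches $J$, the game stops. Otherwise the round is answered using $f_k+\zeta_\xi$, without truncation. The history up to and including any round in stage $k$ is determined by the samples and the first $k$ pairs.

Each of the following five events has probability at least $0.99$ when the constant in the condition on $d$ is large enough.

\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item \emph{The frame is valid.} By chi-squared concentration, this fails with probability at most $2Je^{-cd/J}$.

\item \emph{Every sample has $\norm\Omega\le3\sqrt d$.} This fails with probability at most $Ne^{-d/2}$.

\item \emph{No submitted point skips ahead of the updated stage of its round.} Given the samples and the first $k$ pairs, each $a_j$ with $j>k$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. Take a union bound over rounds, points, $k$ and $j$. The failure probability is at most $2(N+1)(p+q)J^2e^{-d\gamma^2/(16R^2)}$.

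\item \emph{All perturbations are poorly aimed.} For each round and each tuple in its list, fix in advance a $p$-dimensional subspace $W$ containing the vectors of the tuple. The event is that, for all these $W$ and all $k$, the unit vectors $a_k$ and $b_k/\norm{b_k}$ have projections on $W$ of norm at most $2\sqrt{p\delta}$. If $\delta=1$, this holds for every subspace. Otherwise $S\le\delta d$. Each of these unit vectors is marginally uniform on the sphere of $\R^d$. A union bound over orthonormal bases of the subspaces bounds the failure probability by $2^S\cdot4NpJe^{-2\delta d}\le4NpJe^{-\delta d}$.

\item \emph{The conclusion of Lemma~\ref{le:noise} holds in every answered round,} for its gradient points and their subspace $W$. Each sample is independent of the points of its round, so this fails with probability at most $CNe^{-cd}$.
\end{enumerate}

\emph{Step 3: the posterior of $b_k$.} Fix a stage $k<J$. Condition on $a_k$, on the earlier pairs, and on the samples drawn before the stage begins. Then $b:=b_k$ still has law $\cN(0,\Pi_k/d_k)$. Consider the process that from now on always answers with $f_k+\zeta_\xi$ and never checks for hits. It agrees with the surrogate game until the first hit of $b$.

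Let $Q_i$ project onto the orthogonal complement of $a_1,\dots,a_k,b_1,\dots,b_{k-1}$ and of all points in the first $i$ rounds of this process. Thus $Q_0=\Pi_k$. We enlarge the record of round $i$ by revealing $(\mathbf I-Q_i)b$, the phases $\alpha_l$, and the vectors $(\mathbf I-Q_i)\omega_l$.

We claim that, given the enlarged record of $i$ rounds, $Q_ib$ is Gaussian with covariance $Q_i/\pi_i$, where
\begin{equation}\label{eq:precision}
\pi_0=d_k,\qquad\pi_i=\pi_{i-1}+\frac{9d}{s^2}\sup_{\lambda\in\R^p}\frac{\lin{\lambda,\kappa}^2}{\lambda^\top\Sigma\lambda}.
\end{equation}
Here $\kappa$ and $\Sigma$ are those of Lemma~\ref{le:noise} for round $i$, with $a=a_k$. We take $0/0=0$ and allow $\pi_i=\infty$.

The proof is by induction. The points $x_j$ of round $i$, and hence $Q_i$, are determined by the previous record. Revealing $(Q_{i-1}-Q_i)b$ does not change the law of $Q_ib$, because the posterior is an isotropic Gaussian. The phases and projected frequencies are conditionally independent of $b$.

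These revealed quantities determine every $\lin{b,x_j}$ and every angle $\vartheta_l(x_j)$. They therefore determine $\kappa$, $\Sigma$, all function values, and the $(\mathbf I-Q_i)$-components of all gradients. After subtracting the known vector $Q_i\nabla\bar f_k(x_j)$, what remains of the $j$-th gradient is
\[
-\kappa_j\,Q_ib-\frac s{3d}\sum_{l=1}^d\sin\vartheta_l(x_j)\,Q_i\omega_l,\qquad j=1,\dots,p .
\]
The vectors $Q_i\omega_l$ are independent standard Gaussians on the range of $Q_i$, independent of $b$ and of what has been revealed. Choose an orthonormal basis of this range. Each coordinate of $Q_ib$ is observed after multiplication by $-\kappa\in\R^p$ and addition of $\cN(0,s^2\Sigma/(9d))$ noise, independently across coordinates. The Gaussian update formula gives~\eqref{eq:precision}.

\emph{Step 4: every stage lasts $n$ rounds.} For $i<n$, the range of $Q_i$ has dimension $m\ge d-2J-n(p+q)\ge d/2$. Both $\pi_i$ and the points of round $i+1$ are determined by the enlarged record of $i$ rounds. A hit by such a point $x$ implies $\norm{Q_ib-Q_ix}\le1/4$.

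Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. So on $\{\pi_i\le2d\}$, the conditional probability of this hit is at most the probability that a chi-squared variable with $m$ degrees of freedom is at most $d/8\le m/4$. This is at most $e^{-d/8}$.

On (E1) and (E4) we have $\norm{\Pi_Wa_k},\norm{\Pi_Wb_k}\le4\sqrt p/\tau$ in every round. On (E5), each supremum in~\eqref{eq:precision} is then at most $C_1$. So $\pi_i\le d+9dnC_1/s^2\le2d$ for all $i<n$ up to the first hit. We conclude that the probability that (E1)--(E5) hold and some stage ends after fewer than $n$ answered rounds is at most $Jn(p+q)e^{-d/8}\le0.01$.

\emph{Step 5: conclusion.} With probability at least $0.94$, (E1)--(E5) hold and no stage ends early. Since $N<(J-1)n$, the counter is then below $J$ even after the output is submitted. In each round, no point hits the current $b_k$ or skips ahead of $k$. By Lemma~\ref{le:local}, (E2) and induction over rounds, the surrogate answers equal the true answers. The two games therefore have the same output $x$.

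By (E3), this output has $\norm x>2R$ or $y_J<\gamma$. Lemma~\ref{le:f}(b) gives $\norm{\nabla\cL(ux)}\ge G\gamma=2\eps$. Now average over the tape and condition on (E1). Some valid frame has success probability at most $0.06/0.99<1/10$.
\end{proof}

\subsection{Convergence analysis of Algorithm~\ref{alg:main}}
\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:smooth} and~\ref{as:var} hold, and let $\eps\le\min\{\sigma,\Delta L/\sigma\}$. For every integer $S\ge0$, an optimizer with $p=2$, $q=0$ and $S$-bit perturbations succeeds with probability $3/4$ in $\cO(N^\star(S))$ rounds. It is in-place and only adds increments to the weights. It needs no state if $S\le d\eps^2/\sigma^2$, and $\cO(d\log A)$ bits otherwise.
\end{theorem}
\begin{proof}
If $S\le d\eps^2/\sigma^2$, use SGD stopped at a uniformly random time. With a suitable step size, it satisfies $\E\norm{\nabla\cL}^2\le C(\Delta L/N+\sigma\sqrt{\Delta L/N})$ with a budget of $N$ samples~\cite{gl}. Markov's inequality finishes this case.

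Otherwise take $m=\min\{S,d\}=\delta d$ and $\eps'=\eps/20$. Let $\rho=\sqrt m\,\E|o_{1,1}|$, where $o_{1,1}$ is a coordinate of $o_1$. Then $\sqrt{2\delta/\pi}\le\rho\le\sqrt\delta$. Run Algorithm~\ref{alg:main} with
\[
h=\frac{\rho\eps'}L,\quad n_0=\Big\lceil\frac{\sigma^2}{\eps'^2}\Big\rceil,\quad n_1=\Big\lceil\frac{\rho\sigma}{\eps'}\Big\rceil,\quad T_0=\Big\lfloor\frac{n_1}{\rho^2}\Big\rfloor,\quad T=\Big\lceil\frac{\Delta}{h\rho\eps'}\Big\rceil .
\]
The number of rounds is at most
\[
N=Tn_1+\lceil T/T_0\rceil n_0=\cO\Big(\frac{\Delta L\sigma}{\rho\eps^3}+\frac{\sigma^2}{\eps^2}\Big)=\cO(N^\star(S)).
\]
For the analysis, continue the run for all $T$ steps.

Within a period, $v_t-\nabla\cL(\bt_t)$ is a martingale. Since $\norm{w_t}=1$, each sampled gradient difference has norm at most $Lh$. Thus
\[
\E\norm{v_t-\nabla\cL(\bt_t)}^2\le\sigma^2/n_0+T_0L^2h^2/n_1\le2\eps'^2 .
\]
To keep the state finite, add each sample's contribution to $v$ as it arrives, and round to the lattice of spacing $\eps'/(20N\sqrt d)$. The stored vector differs from the unrounded estimate along the same path by at most $\eps'/40$. It therefore satisfies $\E\norm{v_t-\nabla\cL(\bt_t)}\le1.5\eps'$.

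By rotation invariance, the conditional mean of $w_t$ is $\rho v_t/\norm{v_t}$, read as zero if $v_t=0$. For any vectors $a,v$ we have $\lin{a,v/\norm v}\ge\norm a-2\norm{v-a}$. Smoothness now gives
\begin{equation}\label{eq:descent}
\E\cL(\bt_{t+1})\le\E\cL(\bt_t)-h\rho\,\E\norm{\nabla\cL(\bt_t)}+3h\rho\eps'+\tfrac12h\rho\eps' .
\end{equation}
Summing over $t<T$ yields $\E\norm{\nabla\cL(\bt_{T'})}\le4.5\eps'$. The failure probability is at most $0.225$.

It remains to bound the range of $v$. We have $N\le CA^2$ and $\norm{\nabla\cL(\bt_t)}\le\sqrt{2\Delta L}+T\eps'$. The norms of all terms ever added to $v$ therefore have an expected sum of at most $\eps A^C$. Abort if $\norm v$ exceeds $100\eps A^C+\eps$, which happens with probability at most $0.01$. This ball contains $A^{\cO(d)}$ lattice points. So $v$ and the $m$ signs fit in $\cO(d\log A)$ bits.
\end{proof}

\begin{corollary}
Assume the conditions of Theorem~\ref{thm:lower}, with constants depending on $p$. In-place optimizers with $S\le d\eps^2/\sigma^2$ bits of state have optimal sample complexity $\Theta(\Delta L\sigma^2/\eps^4)$. If $B\ge C$ and an in-place optimizer has sample complexity at most $\Delta L\sigma^2/(B\eps^4)$, then its state has $S\ge cB^2d\eps^2/\sigma^2$ bits. For $B$ of order $\sigma/\eps$ this is $\Omega(d)$, and for $p\ge2$ a speedup of that order is attained with $\cO(d\log A)$ bits.
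\end{corollary}
\begin{proof}
An in-place optimizer with $S$ bits of state has $S$-bit perturbations. For the second claim, Theorem~\ref{thm:lower} gives $\sqrt\delta\ge cB\eps/\sigma$. If $cB>1$, then $\delta>\eps^2/\sigma^2$, so $S/d\ge\delta$ by~\eqref{eq:notation}. The other claims are the two extreme cases of Theorems~\ref{thm:lower} and~\ref{thm:upper}.
\end{proof}

\subsection{Convergence with low effective rank Hessians}
\begin{theorem}\label{thm:rank}
Let Assumptions~\ref{as:smooth}--\ref{as:rank} hold, and let $\eps\le\min\{\sigma,\Delta L/\sigma\}$. An in-place optimizer with $p=2$, $q=0$ and $\cO(r\sigma^2\eps^{-2}\log A)$ bits of state succeeds with probability $3/4$ in $\cO(\Delta L\sigma\eps^{-3})$ rounds. It only adds increments to the weights, and it needs to know $r$ but not $\mH$. Conversely, Theorem~\ref{thm:lower} holds on this class with $d$ replaced by $r$, both in its hypothesis and in $N^\star(S)$.
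\end{theorem}
\begin{proof}
For the converse, place the hard instance on the first $r$ coordinates, and let $\mH$ be $L$ times the projector onto them. Projecting all queries onto these coordinates preserves Definition~\ref{def:pert}.

For the upper bound, let $\eps'=\eps/20$ and $M=\lceil Cr\sigma^2/\eps^2\rceil$. Each period starts from the current weights $\bt^\circ$ and reads a fresh matrix $Z\in\R^{d\times M}$ with $\cN(0,1/M)$ entries from the tape. Put $\Lambda=\max\{1,\norm{\mH^{1/2}Z}^2/L\}$. Apply Lemma~\ref{le:dev} to the image of the unit ball under $\mH^{1/2}$. Since $M\ge r$, we get $\E\Lambda^2\le C_2^2$ for an absolute constant $C_2\ge1$.

During the period, apply the estimator of Algorithm~\ref{alg:main} to the functions $w\mapsto\ell(\bt^\circ+Zw;\xi)$ on $\R^M$, which are $\Lambda L$-smooth. Thus $v_t\in\R^M$ estimates $Z^\top\nabla\cL(\bt_t)$. Take the steps $\bt_{t+1}=\bt_t-hZv_t/\norm{v_t}$, with
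\[
h=\frac{\eps'}{C_2L},\qquad n_0=\Big\lceil\frac{\sigma^2}{\eps'^2}\Big\rceil,\qquad T_0=n_1=\Big\lceil\frac\sigma{\eps'}\Big\rceil,\qquad T=\Big\lceil\frac\Delta{h\eps'}\Big\rceil,
\]
and stop at a uniform time $T'<T$. This takes $N=\cO(\Delta L\sigma\eps^{-3})$ rounds.

The matrix $Z$ is independent of $\bt^\circ$, and $\E ZZ^\top=\mathbf I$. So the mean squared error of the estimate is at most $\sigma^2/n_0+T_0C_2^2L^2h^2/n_1\le2\eps'^2$. Round as before, now in $\R^M$. The argument for~\eqref{eq:descent} gives
\begin{equation}\label{eq:sketch}
\frac1T\sum_{t<T}\E\norm{Z^\top\nabla\cL(\bt_t)}\le4.5\eps',
\end{equation}
where $Z$ is the matrix of the period containing $t$.

The iterate $\bt_t$ depends on $Z$, so we need a uniform comparison of $\norm{Z^\top\nabla\cL(\bt_t)}$ with $\norm{\nabla\cL(\bt_t)}$. By Assumption~\ref{as:rank}, the averaged Hessian between $\bt^\circ$ and $\bt_t$ equals $\mH^{1/2}B\mH^{1/2}$ for a matrix with $\norm B\le1$. Hence
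\[
\nabla\cL(\bt_t)=\nabla\cL(\bt^\circ)+\mH^{1/2}y,\qquad\norm y\le\sqrt{\Lambda L}\,T_0h\le2\sigma\sqrt{\Lambda/L}.
\]
So $\nabla\cL(\bt_t)\in\sqrt\Lambda\,\mathcal T$, where
\[
\mathcal T=\big\{\beta\nabla\cL(\bt^\circ)+2\sigma L^{-1/2}\mH^{1/2}y:\ |\beta|\le1,\ \norm y\le1\big\}.
\]
This set does not depend on $Z$, and $\E_\omega\sup_{v\in\mathcal T}|\lin{\omega,v}|\le\norm{\nabla\cL(\bt^\circ)}+2\sigma\sqrt r$. Also $\E\norm{\nabla\cL(\bt^\circ)}\le\E\norm{\nabla\cL(\bt_t)}+C\sigma$. Condition on $\bt^\circ$, and apply Lemma~\ref{le:dev} and the Cauchy--Schwarz inequality. If the constant in $M$ is large enough, we obtain
\[
\E\norm{Z^\top\nabla\cL(\bt_t)}\ge\E\norm{\nabla\cL(\bt_t)}-\frac{C\big(\E\norm{\nabla\cL(\bt_t)}+\sigma\sqrt r\big)}{\sqrt M}\ge0.99\,\E\norm{\nabla\cL(\bt_t)}-0.1\eps' .
\]
With~\eqref{eq:sketch}, this gives $\E\norm{\nabla\cL(\bt_{T'})}\le0.24\eps$.

The state consists of the current and previous estimates, and the latter determines the perturbation. Each sampled difference has norm at most $\Lambda Lh$, and $\E\norm{\nabla\cL(\bt_t)}\le\sqrt{2\Delta L}+T\eps'$. The norms of all terms added to $v$ again have an expected sum of at most $\eps A^C$. The same abort rule costs probability $0.01$ and confines the state to $\cO(M\log A)$ bits.
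\end{proof}

\end{document}
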